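# A Short Proof of the Asymptotic Independence of the Quadratic Form and Maximum of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Chen, Liang and Feng that a quadratic form in independent sub-Gaussian variables is asymptotically independent of their maximum. We redraw each coordinate that exceeds the threshold from its law conditioned not to exceed it. The new vector is exactly independent of the exceedances, and Hölder's inequality shows that the quadratic form hardly changes. No inclusion–exclusion or exponential tail estimate is needed. We also show that the variance bound used in the original proof does not follow from the printed hypotheses, and we identify exactly when the conclusion holds without it.

**Keywords** Asymptotic independence; Coupling; Maximum; Quadratic form.

**MR(2010) Subject Classification** 60F05, 60G70, 62H15

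## 1 Introduction

A test that combines a sum-type statistic with a max-type statistic is easy to calibrate when the two are asymptotically independent. Chen, Liang and Feng [3, Theorem 2.2] obtained this property for $z^\top Az$ and $\max_{1\le i\le p}|z_i|$, where $z=(z_1,\dots,z_p)^\top$ has independent sub-Gaussian coordinates and $A$ is symmetric. They used it to construct high-dimensional mean tests. In this paper, we derive the independence from one coupling and one application of Hölder's inequality.

We first review the related work. For the sum and the maximum, Chow and Teugels [4] treated i.i.d. variables. Anderson and Turkman [1] and Hsing [8] treated strongly mixing sequences, and Ho and Hsing [7] treated stationary Gaussian sequences. Feng, Jiang, Li and Liu [6] studied squares of dependent Gaussian variables without stationarity.

The proof in [3] expands the event that *some* coordinate exceeds the threshold by inclusion–exclusion. For every $d$ and every set of $d$ coordinates, it deletes those coordinates from the quadratic form. Chernoff bounds make the error small enough to be summed over all $\binom pd$ sets, and upper and lower Bonferroni bounds are then passed to the limit, first in $p$ and then in $d$. The most streamlined form of this method known to us is due to Shi [13], who turns it into a general principle and allows second-moment estimates in place of exponential ones. That version also uses Bonferroni bounds of every order, with an independent proxy for each finite set of exceedances.

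We work instead with the event that *no* coordinate exceeds the threshold. Redrawing the offending coordinates gives a single proxy that is independent of all the exceedances at once, so there is nothing to expand. This step relies on the independence of the coordinates, whereas the methods of [6, 13] also apply to dependent variables.

The ingredients have earlier sources. Exactly independent proxies appear in [3] and are made explicit in [13]. The view that information about rare values leaves the limit law of a sum unchanged is that of Hsing [9]. In each coordinate, our construction is the standard maximal coupling [12] of a law with a conditioned version of itself, and couplings with conditioned laws are a familiar tool in Poisson approximation [2]. To our knowledge, this coupling has not previously been used to prove the present theorem.

This paper makes three contributions.

1. We give a short, self-contained proof of the joint limit law. It includes the marginal central limit theorem, which [3] quotes from [11].
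2. We replace the eigenvalue assumption of [3] by the variance bound that the proof in [3] draws from it. Sub-Gaussian tails can also be weakened to moments of any order above four.
3. We show that the printed statement can fail when the variance degenerates. The same coupling shows that it holds exactly when the quadratic form is itself asymptotically normal.

Section 2 states the results, and Section 3 contains the proofs. The proof of the main theorem consists of Lemma 3.1 and Section 3.1.

## 2 Asymptotic Independence of the Quadratic Form and the Maximum

We begin with the class of distributions under study.

**Definition 2.1** A centered random variable $X$ is *$\sigma^2$-sub-Gaussian* if $Ee^{\lambda X}\le e^{\sigma^2\lambda^2/2}$ for every real $\lambda$.

Taking $\lambda=\pm1$ gives $Ee^{|X|}\le 2e^{\sigma^2/2}$, and hence

$$E|X|^r\le 2\,r!\,e^{\sigma^2/2},\qquad r=1,2,\dots \tag{2.1}$$

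This is the only consequence of the definition that we use.

Throughout, $z_1,\dots,z_p$ are independent and $\sigma^2$-sub-Gaussian, with mean $0$ and variance $1$. Their laws and the matrix $A=(a_{ij})$ may depend on $p$, while the constants $\sigma,K,c,c_0$ do not. Limits are taken as $p\to\infty$. The variance of $z^\top Az$ is

$$\sigma_A^2=2\operatorname{tr}(A^2)+\sum_i a_{ii}^2(Ez_i^4-3)=\sum_i a_{ii}^2\operatorname{var}(z_i^2)+2\sum_{i\ne j}a_{ij}^2, \tag{2.2}$$

and we write

$$W=\frac{z^\top Az-\operatorname{tr}(A)}{\sigma_A}.$$

The assumptions of [3] are the following.

- **(i)** $l_p(y)\to\infty$ and $pP(|z_i|>l_p(y))\to h(y)<\infty$. As in the proof in [3], the convergence is uniform in $i\le p$.
- **(ii)** $A$ is symmetric and $\max_i\sum_j|a_{ij}|<K$.
- **(iii)** All eigenvalues of $A$ lie in $(c^{-1},c)$ for some $c>0$.

The proof in [3] passes from (iii) to the following bound, which it needs both for its tail estimates and for the central limit theorem. We assume it in place of (iii).

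- **(iii′)** $\sigma_A^2\ge c_0p$ for some $c_0>0$.

**Theorem 2.2** *Under (i), (ii) and (iii′), for every real $x$,*

$$P\Big(W\le x,\ \max_{1\le i\le p}|z_i|\le l_p(y)\Big)\to\Phi(x)\,e^{-h(y)}, \tag{2.3}$$

*where $\Phi$ is the standard normal distribution function.*

Assumption (i) keeps the expected number of exceedances bounded. Assumption (ii) limits the effect of each one on the quadratic form, and (iii′) makes their total effect negligible on the scale $\sigma_A$. The matrix may be singular or indefinite.

**Remark 2.3** Under (iii) we have $a_{ii}>c^{-1}$, so (2.2) gives $\sigma_A^2\ge c^{-2}\sum_i\operatorname{var}(z_i^2)$. Thus (iii) implies (iii′) whenever the average of $\operatorname{var}(z_i^2)$ stays away from zero. This includes i.i.d. variables with any fixed law other than that of a random sign.

In [3], (iii′) is deduced from the inequality $\sigma_A^2\ge2\operatorname{tr}(A^2)$, which can fail when $Ez_i^4<3$. In fact, (i)–(iii) alone do not imply (2.3). Take independent random signs, so that $h=0$, and change the identity matrix by setting $a_{12}=a_{21}=1/2$. Then $W=z_1z_2$ for every $p\ge2$.

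The conclusion can also fail with $h>0$. Let $A=I$ and let the $z_i$ be symmetric, with $z_i^2=\log p$ with probability $1/p$ and $z_i^2=(p-\log p)/(p-1)$ otherwise. For $p\ge3$ we have $Ee^{z_i^2}\le1+e$, so the variables are uniformly sub-Gaussian. Assumption (i) holds with $l_p=\frac12\sqrt{\log p}$ and $h=1$. For large $p$, we have $W=(N-1)/\sqrt{1-1/p}$, where $N$ is the number of exceedances. At $x=0$, the left side of (2.3) therefore tends to $e^{-1}$ instead of $e^{-1}/2$.

Some nondegeneracy condition is thus necessary, and Theorem 2.2 covers every case to which the proof in [3] applies. The next result treats the printed hypotheses with no rate imposed on $\sigma_A$. It gives the printed conclusion in every case in which that conclusion is true.

**Theorem 2.4** *Assume (i)–(iii) and $\sigma_A>0$. Then (2.3) holds for every real $x$ if and only if $W\xrightarrow{d}N(0,1)$.*

**Remark 2.5** Theorem 2.2 remains true if sub-Gaussianity is replaced by $\sup_{p,i}E|z_i|^r<\infty$ for some $r>4$. Under this condition, (ii) and (iii′), the convergence $W\xrightarrow{d}N(0,1)$ is given by Kelejian and Prucha [11, Theorem 1]. Using $r$ in place of $6$ in (3.3) gives the bound $O(p^{2/r-1/2})$, which still tends to zero.

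**Remark 2.6** Theorem 2.2 also holds with $z_i$ in place of $|z_i|$ in (i) and (2.3), as in [3, Remark 2.3]. In Section 3.1, take $B_i=\{z_i>l\}$ and apply Hölder's inequality to $(z_i-z_i^*)(z_j+z_j^*)1_{B_i}$, using $E|z_i^*|^6\le E|z_i|^6/(1-q_i)$.

## 3 Appendix

We first record the marginal central limit theorem. It is a special case of [11, Theorem 1]. To keep the paper self-contained, we prove it by the classical cumulant count for dependency graphs (see Janson [10]).

**Lemma 3.1** *Under (ii) and (iii′), $W\xrightarrow{d}N(0,1)$.*

*Proof.* Since $W$ has mean $0$ and variance $1$, by the method of moments it suffices to show that its $m$th cumulant tends to $0$ for each $m\ge3$. By multilinearity,

$$\kappa_m(W)=\sigma_A^{-m}\sum_{(i_1,j_1),\dots,(i_m,j_m)}a_{i_1j_1}\cdots a_{i_mj_m}\,\kappa(z_{i_1}z_{j_1},\dots,z_{i_m}z_{j_m}).$$

By (2.1), the joint cumulants on the right are bounded by a constant $C_m$. A joint cumulant vanishes if its arguments split into two independent groups. Hence, in a nonzero term, the $m$ pairs can be ordered so that each pair after the first shares an index with an earlier one.

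Fix one of the $m!$ orders, and sum $|a_{i_1j_1}\cdots a_{i_mj_m}|$ over the pairs from last to first. Each pair after the first must contain one of at most $2m$ given indices, so by (ii) it contributes a factor of at most $4mK$. The first pair contributes at most $pK$. Therefore

$$|\kappa_m(W)|\le C_m\,m!\,(4mK)^{m-1}\,pK\,\sigma_A^{-m}=O(p^{1-m/2})\to0. \qquad\Box$$

### 3.1 Proof of Theorem 2.2

Put $l=l_p(y)$, $B_i=\{|z_i|>l\}$, $q_i=P(B_i)$ and $G=\bigcap_iB_i^c=\{\max_i|z_i|\le l\}$. By (i),

$$\max_iq_i=O(1/p),\qquad P(G)=\prod_i(1-q_i)\to e^{-h(y)}.$$

Take $p$ large enough that every $q_i<1$. Let $\xi_1,\dots,\xi_p$ be independent of each other and of $z$, with $\xi_i$ distributed as $z_i$ given $B_i^c$. Define

$$z_i^*=\begin{cases}z_i&\text{on }B_i^c,\\ \xi_i&\text{on }B_i,\end{cases}\qquad\qquad W^*=\frac{z^{*\top}Az^*-\operatorname{tr}(A)}{\sigma_A}.$$

Whether or not $B_i$ occurs, the conditional law of $z_i^*$ is the law of $\xi_i$. So $z_i^*$ is independent of $B_i$. The pairs $(z_i,\xi_i)$ are independent across $i$, so the vector $z^*$ is independent of $G$. Since $z^*=z$ on $G$, we obtain the exact identity

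$$P(W\le x,\ G)=P(W^*\le x,\ G)=P(W^*\le x)\,P(G). \tag{3.1}$$

It remains to compare $W^*$ with $W$. We have $|z_i^*|\le|z_i|$, because $|\xi_i|\le l<|z_i|$ on $B_i$. By the symmetry of $A$,

$$\sigma_A|W-W^*|=\big|(z-z^*)^\top A(z+z^*)\big|\le4\sum_{i,j}|a_{ij}|\,|z_iz_j|\,1_{B_i}. \tag{3.2}$$

Hölder's inequality with exponents $6,6,\frac32$, followed by (2.1), (ii) and (iii′), gives

$$E|W-W^*|\le\frac4{\sigma_A}\sum_{i,j}|a_{ij}|\,(Ez_i^6)^{1/6}(Ez_j^6)^{1/6}\,q_i^{2/3}=O\big(p^{-1/2}\cdot p\cdot p^{-2/3}\big)=O(p^{-1/6}). \tag{3.3}$$

By Lemma 3.1 and Slutsky's theorem, $P(W^*\le x)\to\Phi(x)$. Substituting in (3.1) proves (2.3). $\Box$

### 3.2 Proof of Theorem 2.4

This subsection is needed only when (iii′) fails. We use Cramér's theorem [5]: if the sum of two independent random variables is normal, then each of them is normal or constant.

Keep the notation of Section 3.1, and take $p$ so large that $l\ge2$ and every $q_i\le1/2$. Neither (3.1) nor (3.2) used (iii′). By (3.1), we must show that $W^*\xrightarrow{d}N(0,1)$ if and only if $W\xrightarrow{d}N(0,1)$. Put

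$$R=\frac1{\sigma_A}\sum_ia_{ii}(z_i^2-1)1_{B_i},\qquad s_i=\frac{a_{ii}\sqrt{\operatorname{var}(z_i^2)}}{\sigma_A}.$$

Since $a_{ii}>c^{-1}$, we have $R\ge0$, and $R=0$ on $G$. The conditional law of $z_i^*$ given $z_i1_{B_i}$ is always the law of $\xi_i$, so $R$ is independent of $W^*$. By (2.2), $\sum_is_i^2\le1$, and the Cauchy–Schwarz inequality gives

$$ER\le\sum_is_iq_i^{1/2}\le\Big(\sum_iq_i\Big)^{1/2}=O(1).$$

The diagonal terms of $\sigma_A(W-W^*-R)$ are $a_{ii}(1-\xi_i^2)1_{B_i}$, and $E|1-\xi_i^2|\le2E|1-z_i^2|$. We bound the off-diagonal terms as in (3.2), using independence and $E|z_j|\le1$. On $B_i$ we also have $|z_i|\le z_i^2/l\le2c\,a_{ii}(z_i^2-1)/l$. Hence

$$E|W-W^*-R|\le2\sum_is_iq_i+\frac{4K}{\sigma_A}\sum_iE\big(|z_i|1_{B_i}\big)\le2\Big(\sum_iq_i^2\Big)^{1/2}+\frac{8cK}{l}\,ER\to0.$$

The sequences $W$ and $R$ are tight, so $W^*$ is tight as well. Every subsequence therefore has a further subsequence along which $(W^*,R)\xrightarrow{d}(U,V)$ and $W\xrightarrow{d}U+V$, with $U$ and $V$ independent. By the portmanteau theorem, $P(V=0)\ge e^{-h(y)}>0$.

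Suppose that $W\xrightarrow{d}N(0,1)$. By Cramér's theorem, $V$ is normal or constant, and its atom at $0$ forces $V=0$. Thus $U$ is standard normal along every such subsequence, and $W^*\xrightarrow{d}N(0,1)$.

Conversely, suppose that $W^*\xrightarrow{d}N(0,1)$. Fatou's lemma gives $1+EV^2=E(U+V)^2\le\liminf EW^2=1$. So again $V=0$, and $W\xrightarrow{d}N(0,1)$. $\Box$
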